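# Heterogeneous Distributed-Lag Regressions with Almost Half as Many Lags as Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many treatment lags a panel of $T$ periods can accommodate when each group has its own lag coefficients, arbitrarily correlated with its treatment path. We maintain parallel trends, linear time-invariant effects, and errors whose covariance matrix has bounded eigenvalues. The treatment may be discrete, persistent and trending. We require that, given some latent variable, it has bounded independent fluctuations whose variances are spread over the panel and sum to order $N$, with $N$ at least a positive power of $T$. With up to $(1/2-\varepsilon)T$ lags, $G$ switchers and as many stayers, least squares then estimates the average effect of each lag, over all but a vanishing share of switchers, with mean squared error $O(1/(GN))$. If squared treatment changes sum to $O(N)$ in expectation, no estimator improves on this order, even with homogeneous effects and only two unknown coefficients. The fraction $1/2$ cannot be raised. Stayers are not needed when treatments follow time-homogeneous finite Markov chains with transition probabilities bounded away from zero. With a common trend in the treatment and no stayers, however, our bound for the long-run effect can fail for every estimator.

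**Keywords:** difference-in-differences, distributed lags, random coefficients, random Toeplitz matrices.

## 1 Introduction

To predict the effect of a policy that has not been tried, one needs to separate the effect of the current treatment from those of its lags. De Chaisemartin and D'Haultfœuille (2025), hereafter dCDH, study this problem in complex designs, where the treatment can move up and down repeatedly. They show that the distributed-lag two-way fixed effects (TWFE) regression can mislead when effects vary across groups. They propose instead to estimate group-specific lag coefficients and average them. Their analysis takes the number of lags $K$ as known and holds $K$ and $T$ fixed.

Researchers rarely know $K$, and the obvious precaution is to choose it large. This could be very costly. TWFE pools all groups to separate the lags, whereas the robust estimator must separate them within each group, from a single treatment path. In the application of dCDH, standard errors already exceed those of TWFE by about one half with one lag. If that ratio exploded with $K$, one would have to choose between robustness to heterogeneous effects and robustness to long lags.

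We show that in terms of rates there is no such trade-off until $K$ approaches $T/2$. Throughout, we assume parallel trends, linear time-invariant effects, and errors whose covariance matrix has bounded eigenvalues. Our main condition is on the design. Given a latent variable, a group's path must be an arbitrary sequence plus bounded independent fluctuations, with variances spread over the panel and summing to order $N$. For a binary treatment that switches at independent random dates, $N$ is of the order of the number of switches.

Our main result, Theorem 1, concerns a single group. If $K\le(1/2-\varepsilon)T$ and $N$ is at least a positive power of $T$, the variance of any estimated lag coefficient is of order at most $1/N$ with high probability. The same holds for any linear combination of the coefficients whose weights have unit norm. There is no logarithmic factor, and the constants do not depend on the conditional mean of the path.

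Given a comparable number of stayers, it follows that the robust estimator has mean squared error $O(1/(GN))$ for the average effect of each lag among almost all switchers. When squared treatment changes sum to $O(N)$ in expectation, this order is optimal even if effects are homogeneous and all but two coefficients are known. Thus arbitrary heterogeneity and ignorance of the lag length together cost only a constant factor. Beyond $T/2$ lags, identification fails in every design.

Finally, we ask when stayers are needed. They can be dispensed with if treatments follow time-homogeneous finite Markov chains with transition probabilities bounded away from zero. They cannot be dispensed with in general. We give a design with a smooth common trend in the treatment where, without stayers, no estimator of the long-run effect attains our bound.

These results are about long panels with many treatment changes. The constants are not explicit and depend on $\varepsilon$, so they do not give numerical guidance for short panels.

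This paper relates to the literature on random coefficients in panels (Chamberlain, 1992; Pesaran and Smith, 1995; Arellano and Bonhomme, 2012; Graham and Powell, 2012; Chernozhukov et al., 2026). There, precision depends on inverse moments of each unit's design matrix. We derive bounds on that inverse when the number of coefficients is nearly the number of usable periods. The closest results come from system identification. Djehiche, Mazhar and Rojas (2021) and Djehiche and Mazhar (2022, Theorem 2.1) bound the smallest eigenvalue of the lag Gram matrix for independent centered inputs, the latter when $T\ge CK\log K$. That route cannot give our result. Onatski and Kargin (2024) prove that the normalized smallest eigenvalue tends to zero when $K$ is proportional to $T$, even for i.i.d. Gaussian inputs. Bounds that are uniform in the mean exist for tall matrices with i.i.d. entries (Tikhomirov, 2016), but a lag matrix has order $T^2$ entries and only $T$ sources of randomness.

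Section 2 gives the assumptions. Section 3 presents the main theorem and its consequences when there are stayers. Section 4 covers designs without stayers. All proofs are in the appendix.

## 2 Setup

### 2.1 Treatment and potential outcomes

We observe treatments $D_{g,t}$ and outcomes $Y_{g,t}$ for $G$ independent groups at dates $t=1,\dots,T$. Of these, $G_0$ are *stayers*, whose treatment is constant. The other $G_1$ are *switchers*, whose paths $\boldsymbol D_g=(D_{g,1},\dots,D_{g,T})$ are identically distributed. We drop $g$ when possible. Let $Y_t(0)$ be the outcome had the group never been treated.

**Assumption 1** (Heterogeneous distributed lags). *There is a random vector $B=(\beta_0,\dots,\beta_K)'$ such that for $t=K+1,\dots,T$, the potential outcome under any treatment path $(x_s)_{s\le t}$ is $Y_t(0)+\sum_{k=0}^K\beta_kx_{t-k}$.*

This is Assumption 7 of dCDH, with $K$ read as an upper bound. The true lag length may be unknown and may vary across groups. The dependence between $B$ and $\boldsymbol D$ is unrestricted. So are the first $K$ outcomes, which may reflect unobserved treatments received before period one.

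### 2.2 Complex designs

**Assumption 2** (Local randomness). *For a switcher, there is a variable $U$ such that, given $U$, the treatments $D_1,\dots,D_T$ are independent and $|D_t-E[D_t|U]|\le1$. Moreover, for some $N\in[1,T]$, with probability at least $1-p$,*
$$\sum_{t\in I}V(D_t|U)\ \ge\ N\frac{|I|}{T}-N^{3/4}\qquad\text{for every interval of dates } I. \tag{1}$$

The variable $U$ need not be observed, and it may include part of the path. The bound of one fixes the unit of measurement. Nothing is assumed about $E[D_t|U]$, which is why the assumption covers serially dependent designs.

**Threshold rules.** Let $D_t=1\{Z_t+e_t>0\}$, where $Z$ is any process and the shocks $e_t$ are independent given $Z$. If $P(D_t=1|Z)\in[\eta,1-\eta]$, take $U=Z$, $N=\eta(1-\eta)T$ and $p=0$.

**State dependence.** Suppose that, given a latent type, the treatment is a Markov chain of order $r$ on a finite subset of $[0,1]$ with at least two points. Transition probabilities may depend on the type and the date, but are at least $\eta$. Let $U$ consist of the type and the treatments at dates not divisible by $r+1$. The remaining treatments are conditionally independent, and take each value with probability at least $\eta^{r+1}$. So $N$ is of order $T$ and $p=0$.

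**Rare switches.** Let a binary treatment switch independently at each date with probability $\pi\in[T^{-1+a},1/2]$, where $a>0$. Let $U$ collect the treatments at even dates. An odd date whose two neighbors differ has conditional variance $1/4$. These events are independent and have probability at least $\pi$. By Bernstein's inequality, for large $T$ one can take $N=\pi T/8$ and $p\le T^2e^{-c\sqrt N}$. The only randomness used is a one-period uncertainty about the date of each switch.

Staggered adoption designs, where each group switches once, are not covered.

### 2.3 Parallel trends

**Assumption 3** (Parallel trends with bounded noise). *For all groups and $t\ge K+1$, $Y_t(0)=\alpha+\gamma_t+u_t$, where $\gamma_t$ is common to all groups. The vector $u=(u_{K+1},\dots,u_T)'$ satisfies $E[u|\boldsymbol D]=0$, and the eigenvalues of $V(u|\boldsymbol D)$ are at most $\sigma^2$.*

The mean restriction is parallel trends for the never-treated outcome. The variance restriction permits heteroskedasticity and short-memory serial correlation. With random-walk errors, our results apply to the first-differenced data, provided the differenced treatment satisfies Assumption 2.

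## 3 Estimation with many lags

### 3.1 Parameters of interest

Consider a policy that changes the treatment received $k$ periods earlier by $d_k$. Its effect on group $g$ is $d'B_g$, where $d=(d_0,\dots,d_K)'\ne0$. The canonical vector $d=e_k$ gives the effect of lag $k$, and $d=(1,\dots,1)'$ gives the long-run effect. For a set $\mathcal S$ of switchers chosen on the basis of their paths, our target is
$$\theta_{\mathcal S}=\frac1{|\mathcal S|}\sum_{g\in\mathcal S}d'B_g .$$

Let $M$ be the Toeplitz matrix with entries $D_{t-k}$, for $t=K+1,\dots,T$ and $k=0,\dots,K$. Define a group's *variance factor* as
$$Q(d)=\min\Big\{\|w\|^2:\ M'w=d,\ \textstyle\sum_tw_t=0\Big\},$$
with $Q(d)=\infty$ if no such $w$ exists. If the time effects were known and the errors were uncorrelated with unit variance, $Q(d)$ would be the variance of the group's own least-squares estimator of $d'B$. It can be computed from the path alone.

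### 3.2 Separating the lags within one group

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ and $A\ge1$ there is a constant $C$, depending only on $(\varepsilon,A)$, such that the following holds. If Assumption 2 holds and $K\le(1/2-\varepsilon)T$, then for all $d$ and $\tau\ge1$,*
$$P\Big(Q(d)>\tau\,\frac{\|d\|^2}{N}\Big)\ \le\ C\tau^{-A}+CTN^{-A}+p .$$

This is compatible with the result of Onatski and Kargin (2024). A path is poorly informative at a few frequencies, but those frequencies are random. A vector $d$ chosen in advance is unlikely to put much weight on them.

The proof therefore works one frequency at a time. Suppose a filter $f$ nearly annihilates the path $x$. Redraw the path on a window of dates, and suppose another filter $\tilde f$ nearly annihilates the new path $\tilde x$. Since filters commute, $f\tilde f$ nearly annihilates $x-\tilde x$ at all dates after $2K$. The unknown mean cancels in this difference, and there are many such dates because $K\le(1/2-\varepsilon)T$. An exponential tilt then tells us where to place the window so that this event contradicts the randomness of $x-\tilde x$.

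The exact version of the commutation step underlies the uniqueness of shortest linear recurrences (Massey, 1969). Redrawing part of the variables is the decoupling device of Costello, Tao and Vu (2006). The final step uses the Fourier method of Esseen (1966) and Halász (1977).

### 3.3 Estimation

Using dates $t\ge K+1$, regress $Y_{g,t}$ on group effects, time effects, and $D_{g,t},\dots,D_{g,t-K}$ with group-specific coefficients $\widehat B_g$. Let
$$\widehat\theta_{\mathcal S}=\frac1{|\mathcal S|}\sum_{g\in\mathcal S}d'\widehat B_g .$$
This is the estimator of dCDH, run in levels instead of first differences. For the sets $\mathcal S$ used in Theorems 2 and 3, all least-squares solutions give the same value. By the *risk* of an estimator $\tilde\theta$ we mean $E[(\tilde\theta-\theta_{\mathcal S})^2\,|\,\mathcal S\ne\emptyset]$.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$, $a>0$ and $A\ge1$. Suppose that Assumptions 1–3 hold with $K\le(1/2-\varepsilon)T$, $N\ge T^a$, $p\le1/N$ and $G_0\ge1$. Let $\mathcal S$ be the set of switchers with $Q_g(d)\le\|d\|^2$. There is $C=C(\varepsilon,a,A)$ such that for $T\ge C$, each switcher belongs to $\mathcal S$ with probability at least $1-p-CT^{-A}$, and the risk of $\widehat\theta_{\mathcal S}$ is at most*
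$$C\,\frac{\sigma^2\|d\|^2}{N}\Big(\frac1{G_1}+\frac1{G_0}\Big).$$

No condition links $G$ to $T$, and no bound is imposed on the effects.

### 3.4 Optimality

In our lower bounds, the *Gaussian model* has errors that are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the treatments. The set $\mathcal S$ is then any set of switchers that depends only on the treatments and is nonempty with probability at least $1/2$. Let $\overline N=E\sum_{t\ge2}(D_t-D_{t-1})^2$ for a switcher. With a binary treatment, this is the expected number of switches.

**Proposition 1.**

*(i) Let $K\ge1$, $d=e_k$ and $0<\overline N<\infty$. In the Gaussian model, every estimator has worst-case risk at least $\sigma^2/(32G_1\overline N)$. This holds even if effects are homogeneous and all parameters are known except $\beta_k$ and one adjacent coefficient.*

*(ii) If $2K+2>T$, then for every path, $Q(e_k)=\infty$ for at least $2K+2-T$ lags $k$. For each such lag, the group's $\beta_k$ can be given any value without changing the data.*

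By (i), the bound of Theorem 2 for a single lag has the optimal order whenever $\overline N=O(N)$ and $G_1=O(G_0)$. The condition $\overline N=O(N)$ holds in all three examples of Section 2.2. By (ii), if $K\ge(1/2+\varepsilon)T$, some lag is unidentified for a share at least $2\varepsilon$ of switchers, whatever the design. So the fraction $1/2$ in Theorem 1 is sharp.

### 3.5 Lags beyond $K$ and initial conditions

The regression also limits the amplification of specification errors.

**Corollary 1.** *Suppose each outcome contains an additional term of absolute value at most $\bar r$. Under the other conditions of Theorem 2, its risk bound holds with $\sigma^2$ replaced by $2\sigma^2+2GT\bar r^2$.*

For example, let every past treatment affect the outcome linearly, including unobserved treatments before period one, and let treatments lie in $[0,1]$. Then any bound on $\sum_{k>K}|\beta_{g,k}|$ can serve as $\bar r$. If $N\asymp T$ and $G_0\asymp G_1$, the risk for a single lag is $O(\sigma^2/(GT)+\bar r^2)$. Initial conditions thus matter only through effects that last for almost half the panel or longer.

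## 4 Designs without stayers

### 4.1 Stable designs

An attraction of the estimator of dCDH is that it does not require stayers. Time effects must then be learned from the switchers, along with all their coefficients. This leaves the rate unchanged when the law of motion of the treatment is stable.

**Assumption 4** (Stable Markov design). *Given a latent type, $(D_t)_{t\ge0}$ is a time-homogeneous Markov chain on a fixed finite set $\mathcal D\subset[0,1]$ with at least two points. Transition probabilities may depend on the type, and are all at least $\eta>0$.*

Split the groups in advance into blocks of $J$ groups. For a block, let $Q^J(d)$ be the minimum of $\sum_g\|w_g\|^2$ subject to
$$M_g'w_g=d/J,\qquad \sum_tw_{g,t}=0,\qquad \sum_gw_{g,t}=0 .$$
The last constraint removes the time effects.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$ and $A\ge1$, and let $J=\lceil4/\varepsilon\rceil$. Suppose that Assumptions 1, 3 and 4 hold with $K\le(1/2-\varepsilon)T$, $G_0=0$, and $G$ a multiple of $J$. Let $\mathcal S$ be the union of the blocks with $Q^J(d)\le\|d\|^2$. There is $C=C(\varepsilon,A,\eta,\mathcal D)$ such that for $T\ge C$, each group belongs to $\mathcal S$ with probability at least $1-CT^{-A}$, and the risk of $\widehat\theta_{\mathcal S}$ is at most $C\sigma^2\|d\|^2/(GT)$.*

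Since $\overline N\le T$ here, this order is optimal for a single lag by Proposition 1.

### 4.2 Trending designs

Assumption 4 cannot be replaced by Assumption 2 in Theorem 3.

**Proposition 2.** *Fix $\kappa\in(0,1/2)$. Let $K=\lfloor\kappa T\rfloor$, $d=(1,\dots,1)'$ and $G_0=0$. Let the $D_t$ be independent Bernoulli variables with means $1/(2+t/T)$. There is a sequence $c_T\to\infty$, not depending on $G$, such that every estimator has worst-case risk at least $c_T\sigma^2/G$ in the Gaussian model.*

This design satisfies Assumption 2 with $N=2T/9$. By Theorem 2, adding $G$ stayers would bring the risk down to $O(\sigma^2/G)$. Without them, small differences in how groups respond to the common trend can offset the slow idiosyncratic movements in treatment that reveal the long-run effect.

## A Appendix

### A.1 Notation and a reduction to single frequencies

Constants $c,C>0$ may change from line to line. They depend only on the fixed parameters of the result being proved.

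We identify a complex vector $b=(b_0,\dots,b_K)$ with the polynomial $b(z)=\sum_kb_kz^k$. Its Euclidean and $\ell^1$ norms are $\|b\|$ and $\|b\|_1$. For a path $x$ and $K+1\le t\le T$, let $(x*b)_t=\sum_kb_kx_{t-k}$. We use two settings.

- *One group.* $R_K(b)$ is the distance from $x*b$ to the constant sequences.
- *One block.* Here $b=(b_g)_{g\le J}$, and $|b(z)|$ is the Euclidean norm in $\mathbb C^J$. $R_K(b)$ is the distance from the array $(x_g*b_g)_t$ to the arrays of the form $\alpha_g+\gamma_t$.

By least-squares duality, $Q(d)$ is the smallest constant such that $|d'b|^2\le Q(d)R_K(b)^2$ for all $b$. The same holds for $Q^J(d)$, with $J^{-1}\sum_gd'b_g$ in place of $d'b$.

Define the filter $\chi_{\ell,\theta}(z)=\ell^{-1}\sum_{k<\ell}(ze^{-i\theta})^k$. Distances between angles are taken modulo $2\pi$. We use five elementary facts.

**(F1)** Let $r$ be the residual attaining $R_K(b)$, and let $\varphi$ be a scalar polynomial of degree at most $K'-K$. At dates $t\ge K'+1$, $x*(\varphi b)$ equals $\varphi*r$, plus $\varphi(1)$ times the group constants, plus a common time effect in the block setting.

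**(F2)** If $|z|\ge1$ and $\arg z=\omega$, then $|\chi_{\ell,\theta}(z)|\le2\pi|z|^\ell/(\ell|\omega-\theta|)$. To see this, sum the geometric series and use $|1-ze^{-i\theta}|\ge|\omega-\theta|/\pi$.

**(F3)** Suppose $\|b\|=1$, $|b(e^{i\theta})|\ge\delta\sqrt T$, $\delta\le1$ and $m\ell\le T$. Then $|(b\chi_{\ell,\theta}^m)(e^{i\omega})|\ge\delta\sqrt T/4$ whenever $|\omega-\theta|\le\delta/(2T)$. Indeed, the derivatives of the two factors in $\omega$ are bounded by $T^{3/2}$ and $T$.

**(F4)** Let $H$ have degree less than $n$, and let $z_1,\dots,z_n$ lie on the unit circle at mutual distances at least $s$. By Lagrange interpolation, $\|H\|_1\le n(2/s)^{n-1}\max_j|H(z_j)|$.

**(F5)** (Esseen's inequality.) There is an absolute constant $C$ such that for any random vector $y\in\mathbb R^n$, any $y_0$ and any $s>0$,
$$P(\|y-y_0\|_\infty\le s)\le(Cs)^n\int_{[-1/s,1/s]^n}|Ee^{iu'y}|\,du .$$
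This follows by majorizing the indicator of the cube with a product of Fejér kernels.

For a fixed $\delta\in(0,1)$, define the event
$$\mathcal E_K(\theta,v)=\Big\{\text{some } b \text{ has } \|b\|=1,\ |b(e^{i\theta})|\ge\delta\sqrt T,\ R_K(b)\le\sqrt N/v\Big\}.$$

**Lemma 1.** *In either setting, let $K\le(1/2-\varepsilon)T$, $1\le N\le T$ and $\delta=\varepsilon/16$. Suppose that*
$$P(\mathcal E_{K_1}(\theta,v))\le C_0v^{-4A}\quad\text{for all } K_1\le(1/2-\varepsilon/2)T,\ \text{all }\theta,\ \text{and } 1\le v\le N^{1/4}. \tag{2}$$
*Then the variance factor exceeds $\tau\|d\|^2/N$ with probability at most $C\tau^{-A}+CTN^{-A}$, where $C=C(\varepsilon,A,C_0)$.*

*Proof.* We may assume $T\ge4/\varepsilon$, since otherwise the bound is trivial. Set $\ell=\lfloor\varepsilon T/4\rfloor$, $K_1=K+2\ell$ and $\theta_j=2\pi j/T$.

Let $v_j$ be the supremum of the $v\ge1$ for which $\mathcal E_{K_1}(\theta_j,v)$ occurs, with $v_j=1$ if there is none. Let $\Omega=\{\max_jv_j\le N^{1/4}\}$. By (2),
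$$P(\Omega^c)\le C_0TN^{-A},\qquad E[v_j^{2A}1_\Omega]\le C .$$
We work on $\Omega$. Every $f$ of degree at most $K_1$ satisfies
$$T^{-1/2}|f(e^{i\theta_j})|\le\delta\|f\|+v_jR_{K_1}(f)/\sqrt N . \tag{3}$$
Indeed, the left side is at most $\|f\|$. If it exceeds $\delta\|f\|$, then $\|f\|\le v_jR_{K_1}(f)/\sqrt N$ by the definition of $v_j$.

Let $\varphi_j=\chi_{\ell,\theta_j}^2$. Then $|\varphi_j(e^{i\theta_l})|=\kappa_{l-j}$ for a symmetric kernel $\kappa$ on $\mathbb Z/T\mathbb Z$ with $0\le\kappa\le1$ and $\kappa_0=1$. By Parseval's identity, $\sum_l\kappa_l=T/\ell\le8/\varepsilon$.

Write $\hat b_j=T^{-1/2}|b(e^{i\theta_j})|$. Define $\hat d_j$ and $\hat r_j$ likewise, where $r$ is the residual of $b$ extended by zeros. Below, $\star$ denotes convolution on $\mathbb Z/T\mathbb Z$. By Parseval's identity and (F1),
$$\|\varphi_jb\|\le(\kappa\star\hat b)_j,\qquad R_{K_1}(\varphi_jb)^2\le\rho_j^2:=\sum_l\kappa_{l-j}^2\hat r_l^2,\qquad\sum_j\rho_j^2\le\frac8\varepsilon R_K(b)^2 .$$
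Applying (3) to $f=\varphi_jb$ gives
$$\hat b_j\le\delta(\kappa\star\hat b)_j+v_j\rho_j/\sqrt N .$$
Since $\|\delta\kappa\|_1\le1/2$, iteration yields $\hat b\le\tilde\kappa\star(v_j\rho_j)_j/\sqrt N$. Here $\tilde\kappa=\sum_{n\ge0}(\delta\kappa)^{\star n}$ is symmetric and $\|\tilde\kappa\|_1\le2$.

In both settings, the functional of interest has modulus at most $\sum_j\hat d_j\hat b_j$. By Cauchy–Schwarz, the variance factor is therefore at most
$$\frac{8}{\varepsilon N}\sum_j(\tilde\kappa\star\hat d)_j^2\,v_j^2 .$$
The weights $(\tilde\kappa\star\hat d)_j^2$ are deterministic and sum to at most $4\|d\|^2$. By Jensen's inequality, $N/\|d\|^2$ times the variance factor has a bounded $A$-th moment on $\Omega$. Markov's inequality concludes. ∎

### A.2 Proof of Theorem 1

Condition on a value of $U$ for which (1) holds, and write $x=\boldsymbol D$. By Lemma 1, after renaming $\varepsilon$ and $A$, it suffices to prove the following for fixed $(\varepsilon,\delta,A)$:
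$$P(\mathcal E_K(\theta,v))\le Cv^{-A}\qquad\text{for } K\le(1/2-\varepsilon)T,\quad 1\le v\le N^{1/4}. \tag{4}$$
We may assume that $v$ exceeds a large constant. Then so do $N$ and $T$. Set
$$n=\lceil8/\varepsilon\rceil,\quad \nu=\frac{\varepsilon}{128n},\quad q=\Big\lceil\frac{4(A+1)}\nu\Big\rceil,\quad m=\Big\lceil\frac{4q}\nu\Big\rceil,\quad L=v^{\nu/(4q)},\quad\Lambda=\frac{\log v}4 .$$
Only $L$ and $\Lambda$ depend on $v$, and $L^m\ge v$. Let $K'=K+\lfloor\varepsilon T/2\rfloor$, so that $2K'\le(1-\varepsilon)T$.

**Step 1: smoothing.** Let $b$ witness $\mathcal E_K(\theta,v)$. With $\ell=\lfloor\varepsilon T/(2m+2)\rfloor$, put
$$f(z)=(1-z^\ell)\,\chi_{\ell,\theta}(z)^m\,b(z).$$
This polynomial has degree at most $K'$. The filter applied to $b$ vanishes at $z=1$ and has $\ell^1$ norm at most 2. By (F1),
$$\|f\|_1\le2\sqrt T,\qquad\Big(\sum_{t=K'+1}^T|(x*f)_t|^2\Big)^{1/2}\le\frac{2\sqrt N}v . \tag{5}$$
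On the arc in (F3), $\ell\omega$ sweeps an interval of length at least $c$. Hence $|1-e^{i\ell\omega}|\ge c$ at some point of that arc, and $\|f\|_1\ge c\sqrt T$.

**Step 2: a tilt that concentrates $f$ in time.** The function $\psi(\lambda)=\log\sum_k|f_k|e^{\lambda k/T}$ is convex, with $0\le\psi'\le1/2$. Split $[0,\Lambda]$ into $n$ intervals of length $2h$. On one of them, $\psi'$ increases by at most $\varepsilon/16$. Let $\lambda$ be its midpoint and let $F=e^{\psi(\lambda)}$.

Apply Chernoff's bound, with parameters $\pm h$, to $k/T$ under the probabilities $|f_k|e^{\lambda k/T}/F$. It shows that the set $\{k:|k/T-\psi'(\lambda)|>\varepsilon/8\}$ has mass at most $2e^{-h\varepsilon/16}=2v^{-\nu}$. Round $T\psi'(\lambda)$ down to a multiple $s$ of $\varepsilon T/16$. Then $0\le s\le K'$, and
$$F\ge c\sqrt T,\qquad\sum_{|k-s|>3\varepsilon T/16}|f_k|e^{\lambda k/T}\le2v^{-\nu}F . \tag{6}$$

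**Step 3: an arc on which the tilted transform is large.** By Cauchy–Schwarz and Parseval's identity,
$$\frac{F^2}T\le\frac1{2\pi}\int_{-\pi}^{\pi}|f(e^{\lambda/T+i\omega})|^2d\omega .$$
By (F2), the region $|\omega-\theta|>L/T$ contributes at most $Ce^\Lambda L^{-2m}\le C/v$. This is less than $F^2/(2T)$. So $|f(e^{\lambda/T+i\omega})|\ge F/\sqrt L$ at some $\omega$ with $|\omega-\theta|\le L/T$.

The derivative in $\omega$ is at most $TF$. Hence there is a point $\omega_0$ of the grid $\theta+(TL)^{-1}\mathbb Z$, among at most $3L^2$ candidates, such that
$$|f(\zeta_j)|\ge F/L\quad\text{for}\quad\zeta_j=\exp\Big(\frac\lambda T+i\omega_0+\frac{ij}{qTL}\Big),\quad j=0,\dots,q-1 . \tag{7}$$

Call $(\lambda,s,\omega_0)$ a *type*. There are at most $CL^2$ types. Fix one, and let $\mathcal F$ be the set of paths for which some $f$ of degree at most $K'$ satisfies (5)–(7). We will show that
$$P(x\in\mathcal F)\le Cv^{-\nu q/4}. \tag{8}$$
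Since $L^2\le v$ and $\nu q/4\ge A+1$, a union bound over types then gives (4).

**Step 4: redrawing a window.** The interval
$$[\,2K'+1-2s+3\varepsilon T/8,\ \ T-2s-3\varepsilon T/8\,]$$
lies in $[1,T]$ and has length at least $\varepsilon T/4-1$. Choose in it a window $W$ of $\lfloor\nu T/q\rfloor$ consecutive dates, starting at $t_0$. Then $1\le|\zeta_j|^{t-t_0}\le L$ for $t\in W$.

Split $W$ into $2q$ consecutive pieces of nearly equal length. By (1), each of the $q$ odd-numbered pieces contains a set of dates whose variances sum to a number in $[cN,cN+1]$. Obtain $\tilde x$ from $x$ by independently redrawing the treatments at these dates. Conditioning on the other dates and using Jensen's inequality,
$$P(x\in\mathcal F)^2\le P(x\in\mathcal F,\ \tilde x\in\mathcal F). \tag{9}$$
The difference $\Delta=x-\tilde x$ is supported on $W$. Its entries are independent, symmetric and bounded by 2. Define
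$$y_j=\sum_{t\in W}\Delta_t\zeta_j^{t-t_0},\qquad S=\max_j\ \max_{I}\Big|\sum_{t\in I}\Delta_t\zeta_j^{t-t_0}\Big| ,$$
where $I$ ranges over subintervals of $W$. The terms are bounded by $2L$ and their variances sum to at most $CNL^2$. The maximal form of Bernstein's inequality thus gives $P(S>L^2\sqrt N)\le Ce^{-cL}$.

Suppose that $x,\tilde x\in\mathcal F$, with witnesses $f,\tilde f$ and tilted masses $F,\tilde F$. Expand
$$f(\zeta_j)\tilde f(\zeta_j)\,\zeta_j^{t_0}y_j=\sum_{k,k'}\sum_{t\in W}f_k\tilde f_{k'}\Delta_t\,\zeta_j^{k+k'+t},$$
and split the sum according to whether $k+k'+t\in[2K'+1,T]$.

At dates in this range,
$$\Delta*(f\tilde f)=\tilde f*(x*f)-f*(\tilde x*\tilde f),$$
and the right side involves only the entries bounded in (5). So the first part of the sum has modulus at most $8e^\Lambda T\sqrt N/v$. By (6), this is at most $CF\tilde F\sqrt Nv^{-3/4}$.

In the second part, the choice of $W$ forces $|k-s|$ or $|k'-s|$ to exceed $3\varepsilon T/16$. For fixed $(k,k')$, the relevant dates $t$ form at most two intervals. By (6), this part has modulus at most $8v^{-\nu}F\tilde F\,S|\zeta_j|^{t_0}$.

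Now divide by $f(\zeta_j)\tilde f(\zeta_j)\zeta_j^{t_0}$, using (7) and $|\zeta_j|\ge1$. If $S\le L^2\sqrt N$, we obtain
$$\max_j|y_j|\le s_0:=CL^4v^{-\nu}\sqrt N . \tag{10}$$

**Step 5: inequality (10) is unlikely.** For $u\in\mathbb C^q$, let $H_u(z)=\sum_j\bar u_jz^j$. Then
$$E|u^*y|^2\ge\sum_{t\in W}V(\Delta_t)\,\big|H_u(e^{i(t-t_0)/(qTL)})\big|^2 .$$
In each odd-numbered piece, pick the date minimizing $|H_u|$. The $q$ corresponding points of the circle are at mutual distances at least $c/L$. By (F4),
$$E|u^*y|^2\ge\mu\|u\|^2,\qquad\mu:=cNL^{-2(q-1)} .$$

View $y$ as a vector of $\mathbb R^{2q}$, with covariance form $\Sigma(u)=E(\operatorname{Re}u^*y)^2$. Then $\Sigma(u)+\Sigma(iu)\ge\mu\|u\|^2$. Any real subspace of dimension $q+1$ contains both $u$ and $iu$ for some $u\ne0$. Hence $\Sigma$ has at least $q$ eigenvalues that are at least $\mu/2$.

Since $v\le N^{1/4}$, we have $s_0\ge4qL$. So on the cube of integration in (F5), the coefficient of each $\Delta_t$ in $u'y$ is at most $1/2$ in modulus. Using $0\le\cos w\le1-w^2/3$ for $|w|\le1$, we get $|Ee^{iu'y}|\le e^{-\Sigma(u)/3}$ on that cube. Integrating in an eigenbasis of $\Sigma$,
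$$P\big(\max_j|y_j|\le s_0\big)\le C\Big(\frac{s_0}{\sqrt\mu}\Big)^q\le C(L^{q+3}v^{-\nu})^q\le Cv^{-\nu q/2}.$$
With (9), this gives $P(x\in\mathcal F)^2\le Cv^{-\nu q/2}+Ce^{-cL}$, which proves (8). The values of $U$ for which (1) fails add at most $p$ to the final bound. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Apply Theorem 1 with exponent $(A+1)/a\ge2$. Since $N\ge T^a$, taking $\tau=N$ gives the bound on the probability of exclusion. This probability is at most $1/2$ for large $T$. Integrating the tail bound over $\tau\in[1,N]$ and using $p\le1/N$ gives
$$E[Q_g(d)\,|\,g\in\mathcal S]\le C\|d\|^2/N . \tag{11}$$

For $g\in\mathcal S$, let $w_g$ attain $Q_g(d)$, and let $\bar w$ be the average of these vectors. Give weights $w_g/|\mathcal S|$ to the outcomes of each $g\in\mathcal S$, weights $-\bar w/G_0$ to each stayer, and zero to the other groups. These weights remove the group effects, the time effects and the stayers' treatment effects. They return $\theta_{\mathcal S}$ plus a linear combination of the errors, so $\theta_{\mathcal S}$ is estimable.

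By the Gauss–Markov theorem, least squares uses the weights $W$ of smallest norm with this property. Hence $\widehat\theta_{\mathcal S}-\theta_{\mathcal S}=\sum_gW_g'u_g$, with
$$\|W\|^2\le\Big(\frac1{|\mathcal S|}+\frac1{G_0}\Big)\frac1{|\mathcal S|}\sum_{g\in\mathcal S}Q_g(d).$$
Given the treatments, the mean squared error is at most $\sigma^2\|W\|^2$. The count $|\mathcal S|$ is binomial with success probability at least $1/2$, so $E[1/|\mathcal S|\,|\,\mathcal S\ne\emptyset]\le8/G_1$. Conditioning on $\mathcal S$ and using (11) proves the theorem.

For the corollary, the additional terms change the estimator by at most $\|W\|\sqrt{GT}\,\bar r$, by Cauchy–Schwarz. ∎

### A.4 Proof of Proposition 1

We first record a two-point bound. Suppose that $b(\boldsymbol D)$ satisfies $d'b(\boldsymbol D)=1$ for every path. Suppose also that for some deterministic sequence $\gamma^0$,
$$\sum_{g=1}^GE\|\boldsymbol D_g*b(\boldsymbol D_g)-\gamma^0\|^2\le\Xi .$$
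Compare the model in which all parameters vanish with the model $B_g=h\,b(\boldsymbol D_g)$, $\gamma=-h\gamma^0$, $\alpha_g=0$, where $h^2=\sigma^2/(2\Xi)$. The targets are $0$ and $h$. Given $\mathcal S\ne\emptyset$, the Kullback–Leibler divergence is at most $h^2\Xi/\sigma^2=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So under one of the two models, any estimator errs by at least $h/2$ with probability at least $1/4$. Therefore
$$\text{worst-case risk}\ \ge\ \sigma^2/(32\,\Xi). \tag{12}$$

For (i), take $b=e_k-e_{k'}$ with $|k-k'|=1$, $\gamma^0=0$ and $\Xi=G_1\overline N$.

For (ii), the space $\{M'w:\sum_tw_t=0\}$ has dimension at most $T-K-1$. So it omits at least $2K+2-T$ of the vectors $e_k$. For each omitted $e_k$, there is $b$ orthogonal to this space with $b_k\ne0$, and $Mb$ is then constant. Adding any multiple of $b$ to $B$ and adjusting $\alpha$ leaves the data unchanged. ∎

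### A.5 Proof of Theorem 3

We prove (2) in the block setting with $N=T$. Lemma 1 then bounds the tail of $Q^J(d)$. The theorem follows as in Section A.3, by averaging the minimizing weights of the retained blocks, which already remove the time effects.

Rename $\varepsilon/2$ as $\varepsilon$, so that $J\ge2/\varepsilon$ and $K\le(1/2-\varepsilon)T$. Condition on the types of the $J$ groups. Let $x_g$ be the path of group $g$ minus its stationary mean. This centering does not change $R_K$. Assume that $v\le T^{1/4}$ exceeds a large constant, and set
$$m=\lceil\log v\rceil,\qquad q=\lceil\sqrt m\rceil,\qquad K'=K+\lfloor\varepsilon T/2\rfloor,\qquad n=T-K' .$$

Let $\mathcal A(x)$ be the operator that maps $f=(f_g)_g$, of degree at most $K'$, to the array $T^{-1/2}(x_g*f_g)_t$, $t>K'$, demeaned across groups at each date. It is linear in $x$. Let $\hat x_{g,j}$ denote the modulus of the unitary Fourier coefficient of $x_g$ at $\theta_j=2\pi j/T$. Comparison with circular convolution gives
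$$\|\mathcal A(x)f\|^2\le\sum_{g,j}\hat x_{g,j}^2\hat f_{g,j}^2 . \tag{13}$$

**Step 1: a well-conditioned reference design.** Let $x^*_{g,t}=\sqrt T\,1\{t\equiv t_g\bmod n\}$. The dates $K'+1,\dots,T$ represent each residue modulo $n$ once. So $T^{-1/2}x_g^**f_g$ lists each coefficient of $f_g$ once, and vanishes on an arc of $n-K'-1\ge\varepsilon T-1$ residues. Since $J\ge2/\varepsilon$, we can choose the $t_g$ so that these arcs cover all residues.

Demeaning a vector of $\mathbb C^J$ that has a zero coordinate retains at least a fraction $1/J$ of its squared norm. Hence $\|\mathcal A(x^*)f\|\ge\|f\|/\sqrt J$. Also $\hat x^*_{g,j}\le2$, because each $x^*_g$ has at most two nonzero entries.

**Step 2: a determinant in few variables.** Let $\ell=\lfloor\varepsilon T/(8m)\rfloor$ and $\rho_j=\ell|\theta_j-\theta|/(2e\pi)$. Call $j$ *near* if $\rho_j\le1$ or $\rho_{-j}\le1$. Let $y\in\mathbb R^{n_0}$ collect the coordinates of the $x_g$ on the orthonormal sines and cosines at near frequencies. Then $n_0\le Cm$. Define $y^*$ from $x^*$ in the same way, so that $\|y^*\|_\infty\le3$.

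For $\tilde y\in\mathbb R^{n_0}$, let $x(\tilde y)$ be $x^*$ with its near coordinates replaced by $\tilde y$. Define
$$Z(\tilde y)=\mathcal A(x^*)^+\mathcal A(x(\tilde y))=I+\sum_l(\tilde y_l-y_l^*)Z_l,\qquad\Phi(\tilde y)=\det Z(\tilde y),$$
where $^+$ denotes the Moore–Penrose inverse. Each $Z_l$ has rank at most 2 and norm at most $\sqrt J$. So $\Phi$ has degree at most 2 in each variable, and $\Phi(y^*)=1$.

Let $\mathcal G$ be the event that $\hat x_{g,j}\le m\max(1,\rho_j)$ for all $g,j$. Under Assumption 4, $|E[x_{g,t}|D_{g,s}]|\le(1-\eta)^{t-s}$ for $s\le t$. Each Fourier coefficient therefore has mean and Doob martingale increments bounded by $C/\sqrt T$. At most $Cm$ values of $\rho_j$ lie in any unit interval. Azuma's inequality then gives $P(\mathcal G^c)\le Cme^{-cm^2}$. On $\mathcal G$, $\|y\|_\infty\le2m$.

**Step 3: one nearly null vector produces $q$ of them.** Suppose that $\mathcal G$ holds and that $b$ witnesses $\mathcal E_K(\theta,v)$. Let $\ell'=\lfloor\varepsilon T/(4q)\rfloor$. For a polynomial $h$ of degree less than $q$, set
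$$f^h(z)=(1-z^{\ell'})\,h(z^{\ell'})\,\chi_{\ell,\theta}(z)^{2m}\,b(z).$$
Its degree is at most $K'$. By (F1), $\|\mathcal A(x)f^h\|\le2\|h\|_1/v$.

The paths $x$ and $x(y)$ differ only at frequencies with $\rho_j>1$. There, (F2) gives $|\chi_{\ell,\theta}|^{2m}\le v^{-2}/\rho_j$. By (13), it follows that $\|\mathcal A(x(y))f^h\|\le3\|h\|_1/v$.

Next we bound $\|f^h\|$ from below. The map $\omega\mapsto e^{i\ell'\omega}$ sends the arc in (F3) to an arc of length at least $c/q$. Split the latter into $2q+2$ equal pieces. Apply (F4) to $H(w)=(1-w)h(w)$ at the minimizers of $|H|$ on alternate pieces, and note that $\|h\|_1\le q\|H\|_1$. With (F3) and Parseval's identity, this gives
$$\|f^h\|\ge e^{-Cq\log q}\|h\|_1 .$$

The $f^h$ thus span a space of dimension $q$. Let $\|\tilde y-y\|_\infty\le1/v$. On that space, $Z(\tilde y)$ has norm at most $C(e^{Cq\log q}+n_0)/v\le v^{-1/2}$. So $Z(\tilde y)$ has $q$ singular values at most $v^{-1/2}$. At most $2n_0$ of its singular values exceed 1, and all are at most $Cm^2$. Since $q\log v$ is of order $m^{3/2}$,
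$$|\Phi(\tilde y)|\le v^{-q/2}(Cm^2)^{2n_0}\le v^{-q/4}.$$

Partition $\mathbb R^{n_0}$ into cubes of side $1/v$. We have shown that on $\mathcal E_K(\theta,v)\cap\mathcal G$, the cube containing $y$ lies in
$$\mathcal B=\{\tilde y\in[-3m,3m]^{n_0}:|\Phi(\tilde y)|\le v^{-q/4}\}.$$

**Step 4: the probability of $\mathcal B$.** We use a fractional moment, as Aizenman and Molchanov (1993) do for low-rank perturbations. Let $\phi$ be a univariate polynomial of degree at most 2, and let $I$ be an interval containing $s^*$. For each root $\xi$ and $s\in I$,
$$\frac{|s^*-\xi|}{|s-\xi|}\le1+\frac{|I|}{|s-\operatorname{Re}\xi|}.$$
The square root of the right side has average at most $1+2\sqrt2<4$ over $I$. By Cauchy–Schwarz, the average of $|\phi|^{-1/4}$ over $I$ is at most $4|\phi(s^*)|^{-1/4}$. Apply this to $\Phi$ one variable at a time. Markov's inequality then gives
$$\operatorname{vol}(\mathcal B)\le(24m)^{n_0}v^{-q/16}.$$

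For $\|u\|_\infty\le v$, write $u'y=\sum a_{g,t}x_{g,t}$. Then $\sum a_{g,t}^2=\|u\|^2$ and $|a_{g,t}|\le n_0v\sqrt{2/T}\le1$. The dates of one parity carry at least half of $\sum a_{g,t}^2$. Given the other dates and the initial states, the treatments at these dates are independent and take each value with probability at least $\eta^2$. Hence $|Ee^{iu'y}|\le e^{-c\|u\|^2}$.

By (F5), each cube has probability at most $(C/v)^{n_0}$. Summing over the cubes contained in $\mathcal B$,
$$P(\mathcal E_K(\theta,v))\le(Cm)^{n_0}v^{-q/16}+Cme^{-cm^2}\le e^{-c(\log v)^{3/2}} .$$
This implies (2) for every $A$. ∎

### A.6 Proof of Proposition 2

Let $\mu(s)=1/(2+s)$, $\mu_t=\mu(t/T)$ and $\xi_t=D_t-\mu_t$. For $H\in C^1[0,1]$ with $H(0)=H(1)=0$, define
$$g_H(s)=\int_0^1H'(r)\mu(s-\kappa r)\,dr,\qquad b^H_k=H\Big(\frac{k+1}{K+1}\Big)-H\Big(\frac k{K+1}\Big).$$
Then $\sum_kb_k^H=0$, $\|b^H\|^2=O(1/T)$, and $(\mu*b^H)_t=g_H(t/T)+o(1)$ uniformly in $t$.

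The functions $g_H$ are dense in $L^2[\kappa,1]$. To see this, let $\psi$ be orthogonal to all of them. Then $z\mapsto\int_\kappa^1\psi(s)(2+s-z)^{-1}ds$ is constant on $[0,\kappa]$. This function is analytic outside $[2+\kappa,3]$ and vanishes at infinity, so it is zero. Its expansion at infinity shows that all moments of $\psi$ vanish, so $\psi=0$.

Let $b^0=(1,\dots,1)'/(K+1)$ and $Z=\xi*b^0$. Then
$$EZ_t^2\le C/T,\qquad E(Z_t-Z_{t'})^2\le C|t-t'|/T^2 .$$
Fix $n$ and split $[\kappa,1]$ into $n$ equal intervals $I_j$. Pick dates $t_j\ge K+1$ with $t_j/T\in I_j$, and functions $H_j$ with $\|g_{H_j}-1_{I_j}\|_{L^2}\le n^{-2}$. Set
$$b(\boldsymbol D)=b^0-\sum_jZ_{t_j}b^{H_j},\qquad\gamma^0=\mu*b^0 .$$
Then $d'b(\boldsymbol D)=1$. Writing $1_j$ for the sequence $1_{I_j}(t/T)$,
$$\boldsymbol D*b(\boldsymbol D)-\gamma^0=\Big(Z-\sum_jZ_{t_j}1_j\Big)+\sum_jZ_{t_j}\big(1_j-\mu*b^{H_j}\big)-\sum_jZ_{t_j}\,\xi*b^{H_j}.$$

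We bound the root mean squared norm of each term as $T\to\infty$ with $n$ fixed.

- The first is at most $C/\sqrt n$.
- The second is at most $n\cdot CT^{-1/2}\cdot\sqrt T(n^{-2}+o(1))=C/n+o(1)$.
- For the third, use $E(\xi*b)_t^4\le C\|b\|^4$ and Cauchy–Schwarz. They give $E[Z_{t_j}^2\|\xi*b^{H_j}\|^2]=O(1/T)$, so the third term is $o(1)$.

Hence $\limsup_TE\|\boldsymbol D*b(\boldsymbol D)-\gamma^0\|^2\le C/n$, with $C$ depending only on $\kappa$. Since $n$ is arbitrary, (12) applies with $\Xi/G\to0$, uniformly in $G$. ∎
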